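\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mI}{\textsf{I}-model}
\newcommand{\mL}{\textsf{L}-model}

\title{Separation without Local Elasticity:\\ Locally Elastic Dynamics at a Positive Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of neural network training are often analyzed after the step size has been sent to zero. In the locally elastic SDE of Zhang, Wang and Su, this limit has a sharp phase transition: two classes become separable exactly when the intra-class effect $\alpha$ exceeds the inter-class effect $\beta$. Does the stochastic gradient recursion behind the SDE have the same transition? We prove that it does not, however small the step size. For $\alpha>0$, any two classes almost surely become separable whenever $\beta\ne\alpha$. For general interactions with a positivity condition on the diagonal blocks, two classes separate unless they receive identical updates. We then determine what the two effects do control. In the isotropic model, the class means grow exponentially in exactly as many directions as the elasticity matrix has positive eigenvalues, and the threshold $\beta=\alpha$ survives for one-versus-rest separation of three or more classes. Whether one fixed direction keeps separating two classes is decided by structural balance of a signed graph, which gives a second transition at $\beta=0$. With three or more interacting classes, the class means do not converge to an equiangular frame. None of these thresholds depends on the step size.
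\end{abstract}

\section{Introduction}

One way to study deep learning is to isolate an empirical regularity of training, build a tractable model around it, and ask what the regularity explains. \emph{Local elasticity} \cite{HS} is such a regularity: a gradient step on one sample affects similar samples more than dissimilar ones. Zhang, Wang and Su \cite{ZWS} built a model of feature learning on it. Each iteration draws one training sample, and all features move by a multiple of that sample's feature. The multiple is $\alpha$ within its class and $\beta$ across classes.

Sending the step size $h$ to zero gives their locally elastic stochastic differential equation (LE-SDE). In the binary LE-SDE, the classes separate if and only if $\alpha>\beta$. With a suitable choice of interaction, the limiting dynamics also exhibit neural collapse. These are statements about infinite training time, made after the limit $h\to0$ has been taken. Training keeps $h$ positive and lets time run. \emph{What does local elasticity decide when the limits are taken in that order?}

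The limit $h\to0$ averages out the random choice of the class on which each step is taken. This randomness is small, but it is multiplicative, and it couples modes that the SDE keeps apart. We find that it removes the phase transition for pairwise separation altogether. It also splits the single threshold of the SDE into three, one for each of three natural meanings of separation (Table~\ref{tab}). Local elasticity turns out to govern the \emph{dimension} of the learned representation. The stability of a trained classifier is governed by the \emph{sign} of the inter-class effect.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Property at all late iterations & Model & Holds if and only if & Result\\
\midrule
Each pair of classes is separable & \textsf{I} or \textsf{L} & $\beta\ne\alpha$ & Theorem~\ref{thm:sep}\\
Each class is separable from the rest & \textsf{I}, $p\ge K\ge3$ & $\beta<\alpha$ & Theorem~\ref{thm:ovr}\\
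A fixed direction separates a pair & \textsf{L}, $\beta\ne0$ & $\beta<0$ & Corollary~\ref{cor:fixed}\\
A fixed direction separates a pair & \textsf{I}, $\beta\ne0$ & $\beta<0$ and $K=2$ & Corollary~\ref{cor:fixed}\\
\bottomrule
\end{tabular}
\caption{Phase diagram for $\alpha>0$ and any $h>0$, with $K$ classes in $\R^p$. The isotropic (\textsf{I}) and logit (\textsf{L}) models of \cite{ZWS} are recalled in Section~\ref{sec:setup}. In the first two rows, failure is in the limit of many samples per class.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Local Elasticity.}
The phenomenon was identified in \cite{HS}, used to design kernels in \cite{CHS}, and tracked during training in \cite{Dan}. The recursion studied here, the two models and the SDE results are due to \cite{ZWS}; see \cite{Kot} for their place in the literature on neural collapse \cite{PHD}. We know of no earlier analysis of the long-time behavior of the recursion itself.

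\paragraph{SGD as a Product of Random Matrices.}
Multiplicative sampling noise is known to cause heavy tails \cite{GSZ,HM}, to change the stability of saddles \cite{Ziyin}, and to drive networks toward simpler subnetworks \cite{CKYG}. The closest work technically concerns randomized coordinate descent, since the transpose of our recursion is a randomized coordinate method. Chen, Li and Lu \cite[Proposition 3.1]{CLL} prove that its top Lyapunov exponent at a strict saddle is positive, using an energy argument adapted from \cite{Lee}. They deduce escape for random step sizes, and \cite{CLLi} proves escape for a fixed step size from almost every initial point.

Those papers treat nonlinear objectives and need no sign condition on the diagonal. Our question needs different information: growth from a \emph{prescribed} vector, which in the case of interest lies in the stable space of the averaged dynamics. Under a diagonal sign condition, we obtain growth from every vector outside the kernel, for every step size and without symmetry. In the symmetric case we find the signs of all the exponents. For this we reuse the energy argument, which is also an instance of the method of monotone quadratic forms \cite{Woj}.

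\paragraph{Random Products and Signed Networks.}
We use the stationary measure argument of Furstenberg and Kifer \cite{FK}, the negative moment technique presented in \cite{BL}, and the simplicity criterion of Goldsheid and Margulis \cite{GM}. Structural balance is due to Harary \cite{Har}. Its role in linear dynamics on signed graphs, including the change of signs used below, is known from \cite{Alt,SAB}.

\section{Binary Separation at a Positive Step Size}

\subsection{Setup, Notations and Assumptions}\label{sec:setup}

\textbf{Training Dynamics.} There are $K\ge2$ classes with $n$ samples each. Write $X^k_i(m)\in\R^p$ for the feature of sample $i$ of class $k$ at iteration $m$, and $\bar X^k(m)$ for the class mean. For a fixed $h>0$, the recursion of \cite[Section 3]{ZWS} is
\begin{equation}\label{eq:rec}
X^k_i(m)=X^k_i(m-1)+hM_{k,L_m}X^{L_m}_{J_m}(m-1)+\sqrt h\,\zeta^k_i(m).
\end{equation}
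Here $M_{kl}=E_{kl}H_{kl}$, where $E\in\R^{K\times K}$ is the elasticity matrix and $H_{kl}\in\R^{p\times p}$. The class $L_m$ has a fixed law $\pi$ with all $\pi_l>0$; in \cite{ZWS} it is uniform. The index $J_m$ is uniform on $[n]$, and $\zeta^k_i(m)\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma>0$. All these variables are independent of each other and of the initial features, which are otherwise arbitrary.

\textbf{Models.} The \mI{} has $H_{kl}=I_p$. The \mL{} has $p=K$ and $H_{kl}=d_ld_l^\top/\|d_l\|^2$, where $d_l=e_l-\one/K$. We call $E$ \emph{two-valued} if its diagonal entries equal $\alpha>0$ and its other entries equal $\beta$. We call $E$ \emph{irreducible} if the directed graph of its nonzero entries is strongly connected.

\textbf{Separation.} Two sets of features are \emph{separable} if an affine hyperplane has them strictly on opposite sides. We write $s_1\ge s_2\ge\cdots$ for singular values, and $c,C$ for positive constants that may change from line to line.

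\subsection{The Binary Recursion}

The mechanism is visible when $K=2$, $p=1$, $H_{kl}=1$ and $\pi$ is uniform. For this illustration only, drop the additive noise and give all samples of a class the same deterministic initial value. Put $S=\bar X^1+\bar X^2$, $D=\bar X^1-\bar X^2$, $a=(\alpha+\beta)/2$ and $b=(\alpha-\beta)/2$. Let $\epsilon_m=1$ if $L_m=1$, and $\epsilon_m=-1$ otherwise. Then
\begin{equation}\label{eq:SD}
\begin{aligned}
S(m)&=(1+ha)S(m-1)+ha\,\epsilon_mD(m-1),\\
D(m)&=(1+hb)D(m-1)+hb\,\epsilon_mS(m-1).
\end{aligned}
\end{equation}
The SDE discards the terms containing $\epsilon_m$. What remains of $D$ decays when $\beta>\alpha$. However, $S$ grows, and the discarded term feeds it into $D$. Taking second moments in \eqref{eq:SD} gives, for $\beta>\alpha>0$,
\[
\Ex D(m)^2\ge\frac{hb^2S(0)^2}{\beta(2+h\alpha)}\left[(1+ha)^{2m}-(1+hb)^{2m}\right].
\]
For small $h$ and $S(0)\ne0$, this is of order $he^{(\alpha+\beta)t}$ at time $t=mh$. It reaches order one already at $t\approx\log(1/h)/(\alpha+\beta)$. A second moment does not establish separation, but the following theorem for the full recursion \eqref{eq:rec} does.

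\begin{theorem}[Binary Separation]\label{thm:bin}
Consider the \mI{} with $K=2$, $p=1$, two-valued $E$ and any $h>0$. If $\beta\ne\alpha$, then almost surely the two classes are separable at all large iterations. Moreover, almost surely,
\begin{enumerate}
\item if $\beta<0$, their order on the line is eventually constant;
\item if $\beta>0$, their order is reversed infinitely often.
\end{enumerate}
\end{theorem}

Both sides of the SDE's phase diagram change. For $\beta>\alpha$ the SDE predicts no separation, yet the classes separate. For $0<\beta<\alpha$ it predicts separation in a fixed order, yet the classes keep exchanging places. Theorem~\ref{thm:bin} is a special case of Theorem~\ref{thm:sep} and Corollary~\ref{cor:fixed}.

\section{The General Recursion}

We now allow any $K$ and $p$. All proofs are in the appendices.

\subsection{The Separation Theorem}

We need one condition. It says that training on a class reinforces that class, and that a component of a feature with no effect on its own class has no effect on the others.

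\begin{assumption}\label{ass}
For every $l$, the block $M_{ll}$ is symmetric positive semi-definite, and $\ker M_{ll}\subseteq\ker M_{kl}$ for all $k$.
\end{assumption}

This holds whenever $E$ has positive diagonal and the block matrix $H$ is positive semi-definite, as in \cite[Theorem 3.1]{ZWS}. It also holds in the \mL{} when $E$ has positive diagonal. The off-diagonal entries of $E$ may have any sign and size, and $E$ need not be symmetric.

\begin{theorem}[Separation]\label{thm:sep}
Under Assumption~\ref{ass}, fix $h>0$ and $k\ne l$.
\begin{enumerate}
\item Suppose $M_{kj}\ne M_{lj}$ for some $j$. There is $\kappa>0$ such that the following holds for every $\nu\in\R^p$ with $(M_{kj}-M_{lj})^\top\nu\ne0$. Almost surely, for all large $m$, the values of $\ip{\nu}{\cdot}$ on the two classes lie in two intervals at distance at least $e^{\kappa m}$.
\item Suppose $M_{kj}=M_{lj}$ for all $j$. Then
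\[
\limsup_{m\to\infty}\Pr(\text{classes $k,l$ are separable at iteration $m$})\le2\binom{2n}{n}^{-1}\sum_{j=0}^p\binom{2n-1}{j},
\]
which tends to zero as $n\to\infty$.
\end{enumerate}
\end{theorem}

Thus any difference in how two classes are updated is enough to separate them. For two-valued $E$, in either model, the condition is $\beta\ne\alpha$.

\subsection{Two Specific Models}

\subsubsection{The Isotropic Model}

The general theorem of \cite{ZWS} allows effects that decay more slowly than $1/t$. Decay improves the SDE approximation as training goes on, so one might expect it to restore the transition. It does not.

\begin{theorem}[Decaying Effects]\label{thm:decay}
Consider the \mI{} with two-valued $E$ and $\beta\ne\alpha$, and replace $E$ by $\eta_mE$ at iteration $m$. Suppose $\eta_m$ decreases to $0$, $\eta_{m+1}/\eta_m\to1$ and $m\eta_m\to\infty$. Then any two classes are separable at iteration $m$ with probability tending to one.
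\end{theorem}

We return to constant effects and ask what local elasticity does control. In the \mI{}, regard $\bar X(m)$ as the $K\times p$ matrix whose rows are the class means. Let $\lambda_1\ge\dots\ge\lambda_K$ be the Lyapunov exponents of the i.i.d.\ matrices $I+hEe_{L_m}e_{L_m}^\top$. That is, $\lambda_j$ is the almost sure exponential growth rate of the $j$-th singular value of their product.

\begin{theorem}[Dimension of the Representation]\label{thm:spec}
Consider the \mI{} with $p\ge K$. Let $E$ be symmetric, invertible and irreducible, with positive diagonal and exactly $q$ positive eigenvalues. For every $h>0$,
\[
\lambda_1>\dots>\lambda_q>0>\lambda_{q+1}>\dots>\lambda_K.
\]
Almost surely, $s_j(\bar X(m))=e^{(\lambda_j+o(1))m}$ for $j\le q$, and $s_j(\bar X(m))\le e^{o(m)}$ for $j>q$.
\end{theorem}

A two-valued $E$ has the eigenvalue $\alpha-\beta$ with multiplicity $K-1$ and the simple eigenvalue $\alpha+(K-1)\beta$. The local elasticity condition of \cite{ZWS} is that both are positive. It is therefore the condition for the \emph{smallest} exponent to be positive, whereas pairwise separation uses only the largest. When $\beta>\alpha$ we have $q=1$, and the classes spread out along a line. This is enough to separate pairs, but a class in the middle of the line cannot be separated from the rest.

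\begin{theorem}[One versus Rest]\label{thm:ovr}
Consider the \mI{} with two-valued $E$, $p\ge K\ge3$ and any $h>0$.
\begin{enumerate}
\item If $\beta<\alpha$, then almost surely, for all large $m$, every partition of the classes into two groups is separable.
\item If $\beta\ge\alpha$, then
\[
\lim_{n\to\infty}\limsup_{m\to\infty}\Pr(\text{each class is separable from the union of the others at iteration $m$})=0.
\]
\end{enumerate}
\end{theorem}

\subsubsection{Fixed Directions in the Isotropic and Logit Models}

A classifier is most useful if it keeps working as training continues. Fix $k\ne l$ and $\nu\ne0$, and put $D(m)=\ip{\nu}{\bar X^k(m)-\bar X^l(m)}$. Define $T\in\R^{K\times K}$ and $g\in\R^K$ by
\begin{equation}\label{eq:Tg}
\begin{aligned}
&\text{\mI:}&T_{ij}&=E_{ij},&g_j&=E_{kj}-E_{lj};\\
&\text{\mL:}&T_{ij}&=E_{ij}\frac{\ip{d_i}{d_j}}{\|d_j\|^2},\quad&g_j&=(E_{kj}-E_{lj})\frac{\ip{\nu}{d_j}}{\|d_j\|^2}.
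\end{aligned}
\end{equation}
Call $\nu$ \emph{coherent} if $g\ne0$ and there are signs $\tau\in\{\pm1\}^K$ with
\[
\tau_i\tau_jT_{ij}\ge0\quad\text{and}\quad\tau_jg_j\ge0\qquad\text{for all }i,j.
\]
The first requirement says that the signed graph of $T$ is structurally balanced.

\begin{theorem}[Fixed Directions]\label{thm:fixed}
Consider either model, with $E$ irreducible with positive diagonal, and any $h>0$.
\begin{enumerate}
\item If $\nu$ is coherent, then almost surely $\ip{\nu}{\cdot}$ separates classes $k$ and $l$, in the same order, at all large iterations.
\item Otherwise, almost surely $D(m)$ is positive infinitely often and negative infinitely often.
\end{enumerate}
\end{theorem}

The initial features are arbitrary. By the Markov property, the theorem therefore also applies to a direction fitted to the features at any given iteration and then frozen.

\begin{corollary}[Transition at $\beta=0$]\label{cor:fixed}
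Let $E$ be two-valued with $\beta\ne0$.
\begin{enumerate}
\item In the \mI{}, every direction is coherent if $K=2$ and $\beta<0$. Otherwise none is.
\item In the \mL{}, a coherent direction exists if and only if $\beta<0$. In that case there is almost surely a sign $\varepsilon$ such that, for all large $m$ and all $k,i$, the largest coordinate of $\varepsilon X^k_i(m)$ is the $k$-th.
\end{enumerate}
\end{corollary}

\subsection{Connection with Neural Collapse}

In a simplex equiangular tight frame, all pairwise cosines equal $-1/(K-1)$. In the limit $h\to0$, the \mL{} with $\beta<0$ and local elasticity converges to such a frame \cite[Proposition 3.4]{ZWS}. In the same limit, the \mI{} preserves the initial shape of the centered means \cite[Proposition 3.2]{ZWS}. For $K\ge3$, neither conclusion holds at a positive step size.

\begin{proposition}[Geometry of the Class Means]\label{prop:nc}
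Fix $h>0$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:spec}, let $c_k(m)=\bar X^k(m)-\frac1K\sum_j\bar X^j(m)$. Almost surely, $|\cos(c_k(m),c_l(m))|\to1$ exponentially fast for all $k,l$.
\item In the \mL{} with two-valued $E$ and $\beta\ne0$, almost surely
\[
\limsup_{m\to\infty}\ \min_{k,l}|\cos(\bar X^k(m),\bar X^l(m))|=1.
\]
\end{enumerate}
\end{proposition}

Part 1 says that the isotropic representation collapses onto a line relative to its size, even when $q=K$. Part 2 rules out convergence to the frame, but it is proved using rare runs of samples from one class. It leaves open that the means are near the frame at most iterations when $h$ is small.

\section{Discussion and Future Works}

For the locally elastic recursion, the limits of small step size and long training do not commute. Pairwise separation is generic, the signature of $E$ fixes the dimension of the representation, and the sign pattern of $E$ decides whether a frozen classifier survives. These are theorems about the model, and we have not tested them on trained networks. Three questions remain.
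\textbf{(i) Mini-batches.} Batches with exactly equal class counts remove the $\epsilon_m$ terms from \eqref{eq:SD}. Independently sampled batches do not, but our determinant argument uses one class per step.
\textbf{(ii) Time Scales.} We have not determined how the gaps $\lambda_j-\lambda_{j+1}$, or the waiting time between reversals, scale with $h$.
\textbf{(iii) Saturating Drifts.} The linear model lets features grow without bound. It would be useful to know which of the three thresholds persist for the softmax drift in \cite[Appendix B]{ZWS}.

\appendix

\section{Dynamics of the Class Means}

\subsection{Reduction to a Random Matrix Product}

Stack the class means into $\bar X(m)\in\R^{Kp}$, and let $P_l$ be the orthogonal projection onto the $l$-th block. Put
\[
A_l=I+hMP_l,\qquad B_l=A_l^\top,\qquad\Phi(m,s)=A_{L_m}\cdots A_{L_{s+1}}.
\]
Let $R^k_i=X^k_i-\bar X^k$, and let $\bar\zeta^k$ be the class average of the noise. All samples of a class receive the same drift. Hence $R^k_i$ is a centered Gaussian random walk started at $R^k_i(0)$, and
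\begin{equation}\label{eq:mean}
\bar X(m)=A_{L_m}\bar X(m-1)+\xi(m),\qquad
\xi^k(m)=hM_{k,L_m}R^{L_m}_{J_m}(m-1)+\sqrt h\,\bar\zeta^k(m).
\end{equation}
By the law of large numbers, almost surely
\begin{equation}\label{eq:small}
\max_{k,i}\|R^k_i(m)\|+\|\xi(m)\|=o(m).
\end{equation}

Let $\cG$ be generated by the initial features, all $(L_m,J_m)$, all centered noises $\zeta^k_i(m)-\bar\zeta^k(m)$, and $\bar\zeta(m)$ for $m\ge2$. A Gaussian sample mean is independent of the deviations from it, so $\bar\zeta(1)\sim\mathcal N(0,\sigma^2I/n)$ is independent of $\cG$. By \eqref{eq:mean},
\begin{equation}\label{eq:gauss}
\bar X(m)=\sqrt h\,\Phi(m,1)\bar\zeta(1)+(\text{a $\cG$-measurable term}).
\end{equation}
Bounding the Gaussian density gives, for $w\in\R^{Kp}$ and $r>0$,
\begin{equation}\label{eq:ball}
\Pr\big(|\ip{w}{\bar X(m)}|\le r\mid\cG\big)\le\min\left\{1,\frac{Cr}{\|\Phi(m,1)^\top w\|}\right\}.
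\end{equation}
This reduces separation to the growth of $\Phi(m,1)^\top w=B_{L_2}\cdots B_{L_m}w$ for a prescribed $w$.

\subsection{Growth of Linear Functionals}

The next lemma combines standard arguments \cite{FK,BL}. We prove it because irreducibility is not assumed.

\begin{lemma}\label{lem:FK}
Let $B_1,\dots,B_K$ be invertible maps of a nonzero Euclidean space $V$, and let $\Psi_m=B_{L_m}\cdots B_{L_1}$. For a nonzero subspace $W$ invariant under all $B_l$, let $\lambda(W)$ be the top Lyapunov exponent of $\Psi_m|_W$. Put $\lambda_*=\inf_W\lambda(W)$. For every $\kappa<\lambda_*$ there are $\theta\in(0,1]$ and $C$ such that $\Ex\|\Psi_mu\|^{-\theta}\le Ce^{-\theta\kappa m}$ for all $m$ and all unit vectors $u$.
\end{lemma}

\begin{proof}
Consider the Feller chain $u\mapsto B_Lu/\|B_Lu\|$ on the unit sphere, and put $f(u)=\sum_l\pi_l\log\|B_lu\|$. Let $\mu$ be an ergodic stationary law. By Birkhoff's theorem, for $\mu$-almost every $u$ we have $m^{-1}\log\|\Psi_mu\|\to\int f\,d\mu$ almost surely. The span $W$ of the support of $\mu$ is invariant and has a basis of such vectors. Hence $\int f\,d\mu=\lambda(W)\ge\lambda_*$. By ergodic decomposition, $\int f\,d\mu\ge\lambda_*$ for every stationary law.

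For any unit vectors $u_N$, the quantity $N^{-1}\Ex\log\|\Psi_Nu_N\|$ is the integral of $f$ against the average of the first $N$ laws of the chain started at $u_N$. All weak limit points of these averages are stationary. So for $\kappa'\in(\kappa,\lambda_*)$ there is $N$ with $\Ex\log\|\Psi_Nu\|\ge N\kappa'$ for every unit $u$. Since $\log\|\Psi_Nu\|$ is uniformly bounded, for small $\theta$ we get
\[
\Ex\|\Psi_Nu\|^{-\theta}\le1-\theta N\kappa'+O(\theta^2)\le e^{-\theta N\kappa}.
\]
Iterating over independent blocks of length $N$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:grow}
Suppose Assumption~\ref{ass} holds and $M\ne0$. The $B_l$ induce invertible maps of $V=\R^{Kp}/\ker M^\top$, and for these $\lambda_*>0$. For every $w\notin\ker M^\top$ and $\kappa<\lambda_*$, almost surely $|\ip{w}{\bar X(m)}|\ge e^{\kappa m}$ for all large $m$.
\end{proposition}

\begin{proof}
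Write $B_l=I+hS_l$ with $S_l=P_lM^\top$. The nonzero eigenvalues of $S_l$ are those of $P_lM^\top P_l$, that is, of $M_{ll}$. So all eigenvalues of $B_l$ are real and at least $1$. Also, $B_l$ fixes $\ker M^\top$ pointwise.

The kernel condition gives $\operatorname{range}M_{kl}^\top\subseteq\operatorname{range}M_{ll}$ for all $k$. Thus $S_l$ maps into $U_l=e_l\otimes\operatorname{range}M_{ll}$. On $U_l$ it acts as $M_{ll}$, which is positive definite there.

Let $W\supsetneq\ker M^\top$ be invariant under all $B_l$. Then $S_lW\ne0$ for some $l$. The space $S_lW\subseteq W\cap U_l$ is $S_l$-invariant, so it contains an eigenvector of $S_l$ with positive eigenvalue. Let $\mu_0$ be the smallest positive eigenvalue of any diagonal block of $M$. On $W/\ker M^\top$, the determinant of this $B_l$ is at least $1+h\mu_0$, and the determinants of the others are at least $1$. The norm of a map is at least the geometric mean of its singular values, so
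\[
\lambda_*\ge\frac{\min_l\pi_l}{Kp}\log(1+h\mu_0)>0.
\]

Take $\kappa'\in(\kappa,\lambda_*)$, and let $\theta$ be given by Lemma~\ref{lem:FK} for $\kappa'$. The product $\Phi(m,1)^\top$ has the law of $\Psi_{m-1}$, and passing to the quotient does not increase norms. Using $\min\{1,x\}\le x^\theta$ in \eqref{eq:ball},
\[
\Pr\big(|\ip{w}{\bar X(m)}|\le e^{\kappa m}\big)\le Ce^{-\theta(\kappa'-\kappa)m}.
\]
The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{The Energy Estimate}

In the \mI{}, each column of the $K\times p$ matrix $\bar X$ follows the model with $p=1$. For that model we therefore use the $K\times K$ matrices $A_l=I+hEe_le_l^\top$. When $E$ is symmetric, put $Q(u)=u^\top Eu$. For $t>0$,
\begin{equation}\label{eq:energy}
Q\big(u+t(Eu)_le_l\big)=Q(u)+t(2+tE_{ll})(Eu)_l^2.
\end{equation}
The case $t=h$ describes the action of $B_l$. Diagonalizing $E$ shows that $\|Eu\|^2\ge c|Q(u)|$.

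\begin{lemma}\label{lem:energy}
Let $E$ be symmetric with positive diagonal. There is $c>0$ such that, almost surely, the following holds for all large $m$, all $w$, and $u=\Phi(m,1)^\top w$. If $Q(w)>0$, then $Q(u)\ge e^{cm}Q(w)$. If $Q(u)<0$, then $|Q(w)|\ge e^{cm}|Q(u)|$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, no $B_l$ decreases $Q$. The form $Q(B_1\cdots B_Kv)-Q(v)$ is thus positive semi-definite. If it vanishes at $v$, then $(Ev)_K=0$ and $B_Kv=v$, then $(Ev)_{K-1}=0$, and so on, giving $Ev=0$. So the form dominates a positive multiple of $\|Ev\|^2$, and for some $c_0\in(0,1)$,
\[
Q(B_1\cdots B_Kv)\ge Q(v)+c_0|Q(v)|\quad\text{for all }v.
\]
By the law of large numbers, the product $\Phi(m,1)^\top$ eventually contains at least $c_1m$ disjoint copies of $B_1\cdots B_K$, for a constant $c_1>0$. If $Q$ starts positive, each copy multiplies it by at least $1+c_0$. If $Q$ ends negative, it is negative throughout, and each copy multiplies $|Q|$ by at most $1-c_0$.
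\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:sep}}

For part 1, take $w=(e_k-e_l)\otimes\nu$. The $j$-th block of $M^\top w$ is $(M_{kj}-M_{lj})^\top\nu\ne0$. Proposition~\ref{prop:grow} and \eqref{eq:small} give the claim for any $\kappa\in(0,\lambda_*)$.

For part 2, the two classes receive the same drift. After removing this common translation and dividing by $\sqrt m$, their $2n$ features converge in law to i.i.d.\ nondegenerate Gaussian points. The separable configurations form an open set, and its boundary consists of configurations not in general position. So the probability of separation converges to its value for the Gaussian points.

By Cover's theorem \cite{Cov}, $2n$ points in general position in $\R^p$ admit exactly $2\sum_{j=0}^p\binom{2n-1}{j}$ affinely separable labelings. By exchangeability, the $\binom{2n}{n}$ balanced labelings are all equally likely to be separable. This gives the bound. \qed

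\subsection{Proof of Theorem~\ref{thm:decay}}

It suffices to treat $p=1$. Estimates \eqref{eq:small} and \eqref{eq:ball} remain valid, with $h\eta_r$ in place of $h$ in the factor of $\Phi$ at iteration $r$. Put $w=e_k-e_l$. It is enough to show that $\|\Phi(m,1)^\top w\|/m\to\infty$ in probability. Since $m\eta_m\to\infty$, the quantity $\exp(c\sum_{r\le m}\eta_r)$ grows faster than any power of $m$, for every $c>0$.

\emph{Case $\beta<\alpha$.} Here $Q(w)=2(\alpha-\beta)>0$. Apply the independent factors of $\Phi(m,1)^\top$ to $w$ in the order $r=m,\dots,2$. By \eqref{eq:energy}, $Q$ never decreases. At each step some index $j$ has $(Eu)_j^2\ge cQ(u)$, where $u$ is the current vector, and it is drawn with probability at least $\min_l\pi_l$. So the step multiplies $1/Q$ by at most $e^{-c\eta_r}$ in conditional expectation. Hence
\[
\Ex\big[1/Q(\Phi(m,1)^\top w)\big]\le C\exp\Big(-c\sum_{r\le m}\eta_r\Big).
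\]
Markov's inequality and $Q(u)\le\|E\|\|u\|^2$ give the claim.

\emph{Case $\beta>\alpha$.} Put $x(r)=\Phi(r,1)\one$, so that $|\ip{w}{x(m)}|\le\sqrt K\|\Phi(m,1)^\top w\|$. All entries of $E$ are at least $\alpha$. The coordinates of $x(r)$ therefore increase with $r$, and $\min_jx_j(r)\ge\prod_{s=2}^r(1+h\alpha\eta_s)$ grows faster than any power of $r$.

Fix $N$ and put $m'=m-N$. We first show that there is $c_0>0$ with
\begin{equation}\label{eq:comp}
\Pr\big(x_k(m')\ge c_0\|x(m')\|_\infty\big)\to1.
\end{equation}
Let $m''$ be the largest integer with $\sum_{m''<r\le m'}\eta_r\ge1$. Then $m''\to\infty$, and the sum is eventually at most $2$. Let $j$ index a largest coordinate of $x(m'')$. We have
\[
\|x(m')\|_\infty\le e^{2h\beta}x_j(m''),\qquad
x_k(m')\ge h\alpha\,x_j(m'')\sum_{m''<r\le m'}\eta_r1_{\{L_r=j\}}.
\]
Given the past at $m''$, the last sum has mean at least $\min_l\pi_l$ and variance at most $2\eta_{m''}\to0$. This proves \eqref{eq:comp}.

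We finish with a Littlewood--Offord argument \cite{Erd}. Let $N_k$ and $N_l$ count the draws of $k$ and $l$ in the last $N$ iterations. Since $\eta_m\to0$ and $\eta_{m+1}/\eta_m\to1$,
\[
\ip{w}{x(m)}=\ip{w}{x(m')}+h(\alpha-\beta)\eta_m\big(N_kx_k(m')-N_lx_l(m')\big)+o\big(\eta_m\|x(m')\|_\infty\big),
\]
uniformly over the draws. Condition on the past at $m'$ and on $N_k+N_l$. On the event in \eqref{eq:comp}, the sum of the first two terms is an affine function of $N_k$ whose slope has absolute value at least $\delta=c_0h(\beta-\alpha)\eta_m\|x(m')\|_\infty$. At most one value of $N_k$ brings it into $(-\delta/2,\delta/2)$.

The conditional law of $N_k$ is binomial. The expected size of its largest atom is a number $\epsilon_N$ that tends to zero as $N\to\infty$. Thus $|\ip{w}{x(m)}|\ge\delta/4$ with probability at least $1-\epsilon_N-o(1)$. Since $\eta_m\ge1/m$ eventually, $\delta$ grows faster than any power of $m$. Let $m\to\infty$ and then $N\to\infty$. \qed

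\subsection{Proof of Theorem~\ref{thm:spec} and Proposition~\ref{prop:nc}(1)}

\emph{Signs of the exponents.} Let $V_+$ and $V_-$ be the positive and negative spectral subspaces of $E$. By Lemma~\ref{lem:energy}, $\Phi(m,1)^\top$ expands all vectors of $V_+$ at a uniform exponential rate. Likewise, its inverse expands all vectors of $V_-$. The min-max principle gives $\lambda_q>0$ and, if $q<K$, $\lambda_{q+1}<0$.

\emph{Simplicity.} We use the following theorem \cite{GM}; see also \cite{BQ}. If a finitely supported law on $GL_K(\R)$ generates a Zariski dense subgroup, then its Lyapunov exponents are distinct.

Put $U_{ij}=Ee_ie_j^\top$. These matrices form a basis of $\R^{K\times K}$, and $U_{ij}U_{kl}=E_{jk}U_{il}$. The powers of $A_j$ are infinitely many distinct points of the line $I+\R U_{jj}$. So the Lie algebra $\mathfrak g$ of the Zariski closure contains every $U_{jj}$. Next,
\begin{gather*}
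[U_{ii},U_{jj}]=E_{ij}(U_{ij}-U_{ji}),\qquad
[U_{ii},U_{ij}-U_{ji}]=E_{ii}(U_{ij}+U_{ji})-2E_{ij}U_{ii},\\
[U_{ij},U_{jl}]=E_{jj}U_{il}-E_{li}U_{jj}.
\end{gather*}
The first two identities put $U_{ij}$ in $\mathfrak g$ whenever $E_{ij}\ne0$. The third extends this along paths, hence to all $i,j$. Thus $\mathfrak g=\mathfrak{gl}_K$, the group is Zariski dense, and the exponents are distinct.

\emph{Additive noise.} Extend $(L_m)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. Since no exponent vanishes, the multiplicative ergodic theorem gives a tempered exponential dichotomy \cite[Chapters 3--4]{Arn}, in the following form. There are complementary projections $\Pi^\pm(s)$, depending only on $(L_m)$, with $\Phi(m,s)\Pi^\pm(s)=\Pi^\pm(m)\Phi(m,s)$. Put
\[
\Gamma(m,s)=\begin{cases}\Phi(m,s)\Pi^-(s),&s\le m,\\-\Phi(s,m)^{-1}\Pi^+(s),&s>m.\end{cases}
\]
Then $\|\Gamma(m,s)\|\le\Lambda_me^{-\rho|m-s|}$, where $\rho>0$ is constant and $(\Lambda_m)$ is a stationary sequence, determined by $(L_m)$, with $\Lambda_m\le e^{o(m)}$ almost surely.

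The series $Y(m)=\sum_{s\ge2}\Gamma(m,s)\xi(s)$ converges by \eqref{eq:small}, satisfies $\|Y(m)\|\le e^{o(m)}$, and solves the recursion \eqref{eq:mean} for $m\ge2$. Therefore
\begin{equation}\label{eq:dec}
\bar X(m)=\Phi(m,1)Z+Y(m),\qquad Z=\bar X(1)-Y(1).
\end{equation}
The matrix $Z$ is $\sqrt h\,\bar\zeta(1)$ plus an independent term. Since $p\ge K$, it has rank $K$ almost surely. Hence $s_j(\Phi(m,1)Z)=e^{(\lambda_j+o(1))m}$ for all $j\le K$. Weyl's inequality for singular values completes the proof of Theorem~\ref{thm:spec}.

\emph{Collapse onto a line.} By Zariski density, the $B_l$ have no nontrivial common invariant subspace in $\R^K$. So $\lambda_*=\lambda_1$ in Proposition~\ref{prop:grow}. Apply that proposition to one column of $\bar X$ with $w=e_k-\one/K$. It gives $\|c_k(m)\|\ge e^{(\lambda_1-o(1))m}$. Each $c_k(m)$ lies within $s_2(\bar X(m))\le e^{(\max\{\lambda_2,0\}+o(1))m}$ of the line spanned by a top right singular vector of $\bar X(m)$. Since $\lambda_1>\max\{\lambda_2,0\}$, Proposition~\ref{prop:nc}(1) follows. \qed

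\subsection{Proof of Theorem~\ref{thm:ovr}}

\emph{Part 1.} Let the rows of $U\in\R^{(K-1)\times K}$ be an orthonormal basis of $\one^\perp$. On $\one^\perp$ we have $Q(w)=(\alpha-\beta)\|w\|^2$. Lemma~\ref{lem:energy} therefore gives $s_{K-1}(U\Phi(m,1))\ge e^{cm}$ for all large $m$.

Write $U\Phi(m,1)=SO$, where $S$ is square and invertible and $O$ has orthonormal rows. By \eqref{eq:gauss}, $U\bar X(m)=SW$. Given $\cG$, the $(K-1)\times p$ matrix $W$ has independent Gaussian entries of variance $h\sigma^2/n$. The distance from a row of $W$ to the span of the other rows is below $m^{-2}$ with probability $O(m^{-2})$. The least of these distances is at most $\sqrt K\,s_{K-1}(W)$. By Borel--Cantelli, $s_{K-1}(U\bar X(m))\ge e^{cm/2}$ for all large $m$.

Given $v\in\{\pm1\}^K$, solve $U\bar X(m)\nu=Uv$ with $\|\nu\|\le\sqrt Ke^{-cm/2}$. Then $\bar X(m)\nu=v+t\one$ for some $t$. By \eqref{eq:small}, $\ip{\nu}{X^k_i(m)}-t=v_k+o(1)$ for all $k,i$. This separates the partition defined by $v$.

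\emph{Part 2.} For $\beta=\alpha$, use Theorem~\ref{thm:sep}(2). For $\beta>\alpha$, Theorem~\ref{thm:spec} applies with $q=1$, so $s_2(\Phi(m,1)Z)\to0$ in \eqref{eq:dec}.

The initial deviations $R^k_i(0)$ contribute at most $C\Lambda_m\max_{k,i}\|R^k_i(0)\|$ to $\|Y(m)\|$, which is $o(\sqrt m)$ in probability. Given the sequence $(L_m)$, the rest of $\xi(s)$ has expected norm at most $C\sqrt s$, with $C$ independent of $n$. The rest of $Y(m)$ thus has conditional expected norm at most $C\Lambda_m\sqrt m$. The law of $\Lambda_m$ depends on neither $m$ nor $n$. So for each $\delta>0$ there is $r$, independent of $n$, with
\[
\limsup_{m\to\infty}\Pr\big(s_2(\bar X(m))>r\sqrt m\big)\le\delta.
\]

Outside this event, all class means are within $r\sqrt m$ of one line. Among three classes, the one whose projection on the line is in the middle has its mean within $2r\sqrt m$ of the segment joining the other two means.

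As $m\to\infty$, the points $R^k_i(m)/\sqrt m$, $i\in[n]$, converge in law to an i.i.d.\ Gaussian sample minus its mean. The convex hull of such a sample contains the ball of radius $3r$ about the origin with probability tending to one as $n\to\infty$. Hence, with probability at least $1-\delta-o_n(1)$ in the limit $m\to\infty$, the convex hull of the middle class meets the convex hull of the others. Since $\delta$ is arbitrary, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}, Corollary~\ref{cor:fixed} and Proposition~\ref{prop:nc}(2)}

Put $y_j=\ip{\nu}{\bar X^j}$ in the \mI{}, and $y_j=\ip{d_j}{\bar X^j}$ in the \mL{}. The corresponding vector $w$ is outside $\ker M^\top$, because $E_{jj}>0$. Proposition~\ref{prop:grow} gives $\kappa>0$ such that, almost surely,
\begin{equation}\label{eq:y}
\min_j|y_j(m)|\ge e^{\kappa m}\quad\text{for all large }m.
\end{equation}
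By \eqref{eq:mean} and \eqref{eq:small}, the vector $z=(y,D)$ satisfies
\begin{equation}\label{eq:z}
z(m)=\hat A_{L_m}z(m-1)+o(m),\qquad\hat A_jz=z+hy_jv_j,\qquad v_j=(Te_j,g_j),
\end{equation}
with $T$ and $g$ as in \eqref{eq:Tg}. In the \mL{}, the same equation holds when $D$ is replaced by any linear function of $\bar X$, scalar or vector valued, with the appropriate $g_j$. The matrix $T$ is irreducible and $T_{jj}=E_{jj}>0$. Summing a geometric series gives
\begin{equation}\label{eq:run}
(1+hT_{jj})^{-N}\hat A_j^Nz\longrightarrow\frac{y_j}{T_{jj}}v_j\qquad(N\to\infty).
\end{equation}
A \emph{word} is a finite product of the $\hat A_j$. A \emph{cone} is a set invariant under positive scalings.

\begin{lemma}\label{lem:steer}
Let $\mathcal O$ be an open cone. Suppose every $z$ with $y\ne0$ is mapped into $\mathcal O$ by some word. Then almost surely $z(m)\in\mathcal O$ infinitely often.
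\end{lemma}

\begin{proof}
By \eqref{eq:y}, the sequence $e^{-\kappa m/2}\|y(m)\|$ reaches a new maximum infinitely often. At such an $m$ we have $\|y(s)\|\le e^{-\kappa(m-s)/2}\|y(m)\|$ for all $s\le m$. Summing \eqref{eq:z} then gives $\|z(m)\|\le C_0\|y(m)\|$ if $m$ is large, for a deterministic $C_0$. So $z(m)/\|z(m)\|$ lies infinitely often in the compact set $\mathcal Z=\{\|z\|=1,\ \|y\|\ge1/C_0\}$.

By compactness, there are $N$ and $\delta>0$ with the following property. To each $z\in\mathcal Z$ we can measurably assign a word of length at most $N$ that maps $z$ to distance at least $\delta$ from the complement of $\mathcal O$. At each visit to $\mathcal Z$, the next draws spell the assigned word with conditional probability at least $(\min_l\pi_l)^N$. Apply L\'evy's conditional Borel--Cantelli lemma along each residue class modulo $N$. It shows that this happens infinitely often. The error accumulated during the word is $o(m)$, which is eventually smaller than $\delta\|z(m)\|$.
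\end{proof}

\emph{Coherent directions.} Replacing $y_j$ by $\tau_jy_j$, we may assume that $T$ and $g$ are entrywise nonnegative. Let $\mathcal O$ be the set where all $y_j$ are nonzero and have the same sign. By irreducibility, $(\hat A_K\cdots\hat A_1)^K$ maps each $\pm v_j$ into $\mathcal O$. Together with \eqref{eq:run}, this verifies the hypothesis of Lemma~\ref{lem:steer}.

So at arbitrarily late times, all $y_j$ have a common sign $\varepsilon$. At such a time, \eqref{eq:y} and \eqref{eq:z} give
\[
\varepsilon y_j(m+1)\ge\varepsilon y_j(m)-o(m)>0\quad\text{for all }j.
\]
By induction, the common sign $\varepsilon$ persists forever. Choose $j$ with $g_j>0$. Almost surely, class $j$ is drawn in $(m/2,m]$ for all large $m$. All drift increments of $\varepsilon D$ are eventually nonnegative, so
\begin{equation}\label{eq:Dgrow}
\varepsilon D(m)\ge ce^{\kappa m/2}-O(m^2).
\end{equation}
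With \eqref{eq:small}, this proves part 1 of Theorem~\ref{thm:fixed}.

\emph{Other directions.} If $g=0$, then $D$ is a nondegenerate centered Gaussian random walk, which takes both signs infinitely often.

Suppose $g\ne0$, and let $\mathcal C$ be the set of $z$ whose image under every word, including the empty word, has $D\ge0$. It is a closed cone, mapped into itself by every $\hat A_j$. Assume that it contains a point with $y\ne0$. By \eqref{eq:run}, the set
\[
\mathcal S=\{(j,\varepsilon)\in[K]\times\{\pm1\}:\varepsilon v_j\in\mathcal C\}
\]
is nonempty. If $(j,\varepsilon)\in\mathcal S$, then $\varepsilon g_j\ge0$. Also, by \eqref{eq:run} again, $(i,\varepsilon\operatorname{sign}T_{ij})\in\mathcal S$ whenever $T_{ij}\ne0$.

By irreducibility, every index occurs in $\mathcal S$. If some index occurs with both signs, then all do, which forces $g=0$. Otherwise each $j$ occurs with a unique sign $\tau_j$, and these signs show that $\nu$ is coherent. Both cases are excluded.

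Therefore every $z$ with $y\ne0$ is mapped into $\{D<0\}$ by some word, and Lemma~\ref{lem:steer} gives $D(m)<0$ infinitely often. Applying this to $-D$ proves part 2. \qed

\emph{Proof of Corollary~\ref{cor:fixed}.} In the \mI{}, $g=(\alpha-\beta)(e_k-e_l)$, so coherence requires $\tau_k=-\tau_l$. If $\beta>0$, balance forces all signs to agree. If $\beta<0$, it forces them to be pairwise different. That is possible exactly when $K=2$, and then $\nu$ is coherent.

In the \mL{}, $T_{ij}=-\beta/(K-1)$ for $i\ne j$. If $\beta>0$, balance forces $K=2$ and $\tau_1=-\tau_2$. But then $d_2=-d_1$ gives $g_1=g_2$, so no direction is coherent. If $\beta<0$, take $\tau=\one$ and $\nu=e_k-e_l$. Then $g_k,g_l>0$ and the other entries of $g$ vanish, so $\nu$ is coherent.

Still assuming $\beta<0$, consider the functional $\ip{e_k-e_j}{\bar X^k}$ for $j\ne k$. It satisfies \eqref{eq:z} with coefficient vector $(\alpha e_k-\beta e_j)/\|d_1\|^2$, which is nonzero and nonnegative. So it obeys \eqref{eq:Dgrow}, where $\varepsilon$ is the eventual sign of $y$ and does not depend on $k$ or $j$. With \eqref{eq:small}, this proves the last assertion. \qed

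\emph{Proof of Proposition~\ref{prop:nc}(2).} Take $z=(y,\bar X)$ in \eqref{eq:z}. The class-$k$ component of $g_j$ is then $E_{kj}d_j/\|d_j\|^2$, a nonzero multiple of $d_j$. For $\delta>0$, let $\mathcal O$ be the open cone on which all $\bar X^k$ are nonzero and all pairwise cosines exceed $1-\delta$ in absolute value. It contains every $\pm v_j$. By \eqref{eq:run} and Lemma~\ref{lem:steer}, it is visited infinitely often. Let $\delta\to0$ along a sequence. \qed

\end{document}
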